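# Audited Switching Gradient Method for Byzantine-Robust Minimax Optimization with Stochastic Constraints: Optimal Error at the Fault-Free Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-client federated learning gives the most weight to whoever reports the highest loss, so one dishonest client can take control of it. We study convex stochastic minimax optimization with client-wise stochastic constraints when a fraction $\beta$ of the clients, bounded away from $1/2$, is Byzantine. The honest clients satisfy the stochastic superiority assumption of Luo et al. (2026a) with scale $\sigma$. Their gradients need not be similar.

Under full participation, our *Audited Switching Gradient* method reduces the optimality gap and the constraint violation to $O(\sigma\beta+\epsilon')$ in $\tilde O(\epsilon'^{-2})$ rounds, in any dimension and in polynomial time. The error floor is optimal up to a constant. The number of rounds is optimal up to logarithms for first-order methods, even when nobody lies. In contrast, deterministic symmetric aggregation rules such as medians can stall at error $\Omega(\sqrt{\sigma\beta})$.

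The guarantee extends to partial participation, and to a weaker assumption that lets client losses drift apart away from the solution. The method treats each reported subgradient as a signed claim and uses other clients to search for a counterexample. A false claim can only be defended by larger lies, and larger lies are cheaper to check.

## 1 Introduction

Federated learning usually minimizes an average of client losses $f_i$ (McMahan et al., 2017). When every client must be served well and must meet its own safety or resource requirement, the average is replaced by a maximum (Mohri et al., 2019), and constraints are added:

$$\min_{w\in\Theta}\ \max_i f_i(w)\qquad\text{s.t.}\qquad \max_i g_i(w)\le 0 .$$

Luo et al. (2026a) solve this problem in $\tilde O(\epsilon^{-2})$ rounds with a softmax-weighted switching gradient method. To handle absent clients they introduce *stochastic superiority*: at every model, at least a fraction $z/\sigma$ of the clients lie within $z$ of the worst one.

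Their guarantee relies on self-reported losses. A client that reports a huge loss receives essentially all the softmax weight and dictates the update. Whether a learner can protect its worst-off users and also resist corrupted ones is a basic question for this line of work, raised by Hashimoto et al. (2018). There are three obstacles.

**A liar looks like a worst-off client.** Without an assumption, the two cannot be told apart. Stochastic superiority resolves this at any single model. After the largest $\beta n$ of the $n$ reports are discarded, the next one is within $O(\sigma\beta)$ of the worst honest loss.

**Robust values are not convex.** This estimate is an order statistic, so it is nonconvex even when all reports come from convex functions. Zhai et al. (2021) give statistical guarantees for the global minimizer of such a trimmed risk, but no algorithm that provably finds it. The general algorithm of Liu et al. (2021) for summed costs collects entire functions and enumerates subsets of clients.

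**Gradients cannot be filtered by similarity.** Honest clients with nearly equal losses may have orthogonal subgradients. Consider $L$-Lipschitz losses on a domain of diameter $D$. Averaging over the top $\rho$ fraction of reports gives the error bound $\sigma\rho+DL\beta/\rho$, which is at best of order $\sqrt{\sigma\beta DL}$.

Our method uses a different test. By convexity, an honest value and subgradient define an affine function that lies below the worst honest loss *everywhere*. A false report may be plausible where it was made and provably false somewhere else, and finding such a place is a convex problem. The server must solve that problem with the same untrusted clients, so their answers are audited in turn. The main work is to show that this regress costs only logarithmic factors. Appendix E discusses related work.

### 1.1 Contributions

- **Optimal error at the fault-free rate.** Under stochastic superiority, Byzantine clients add only $O(\sigma\beta)$ to the error. At any constant participation ratio, the number of rounds remains $\tilde O((DL/\epsilon')^2)$ (Main theorem 4.5).
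- **A weaker heterogeneity assumption.** The gaps between clients may grow in proportion to the suboptimality of the model. The floor then depends only on the additive part of the gap, and it can vanish (Main theorem 4.6).
- **Matching lower bounds.** The floor $\sigma\beta$ is unavoidable. So is the requirement that the nearly worst honest clients outnumber the liars (Proposition 4.7).
- **Separation from robust aggregation.** Deterministic symmetric aggregation rules can stall at the square root of the optimal floor (Proposition 4.8).

## 2 Problem Setup

**Problem Formulation.** There are $n$ clients. A fixed, unknown set of at most $\beta n$ of them is Byzantine, and the rest form the honest set $\mathcal H$. Honest client $i$ has an objective $f_i(w)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(w,\zeta)$ and a constraint $g_i(w)=\mathbb E_{\zeta\sim\mathcal D_i}g_i(w,\zeta)$ on a compact convex set $\Theta\subset\mathbb R^d$. We solve

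$$\min_{w\in\Theta}F(w):=\max_{i\in\mathcal H}f_i(w)\qquad\text{s.t.}\qquad G(w):=\max_{i\in\mathcal H}g_i(w)\le0. \tag{$\dagger$}$$

We assume that a solution $w^*$ exists and write $F^*=F(w^*)$. Slater's condition is not needed. A point $w$ is an *$\epsilon$-solution* if $F(w)-F^*\le\epsilon$ and $G(w)\le\epsilon$.

**Communication.** In each round, a uniformly random cohort of $m$ clients is available, independently of the past. The server sends each member at most one point, and different members may receive different points.

An honest client returns averages of $f_i(\cdot,\zeta)$ and $g_i(\cdot,\zeta)$ at its point over $B_\zeta$ fresh samples. On request, it also returns a subgradient of one of them at the same point, averaged over $B_g$ fresh samples. Clients keep no state, and the server holds no data.

**Threat Model.** Byzantine clients may collude and send arbitrary replies. They know the instance, the algorithm and everything that has happened so far, including the honest replies of the current round. They cannot forge identities or foresee future random draws. Missing values are discarded, and missing vectors are read as zero.

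**Notations.** We write $r=m/n$ and $z_+=\max\{z,0\}$. The map $\Pi_\Theta$ is Euclidean projection, and $w_0\in\Theta$ is an arbitrary starting point. The symbol $\tilde O$ hides logarithmic factors, none of which involves $d$.

## 3 Algorithm

For a lower bound $\lambda\le F^*$ and a weight $\mu\in(0,1]$, define

$$\Phi(w)=\max\{\mu(F(w)-\lambda),\ G(w)\}.$$

The core routine looks for a point where $\Phi<\epsilon/2$. Its parameters are listed at the end of this section. Among them, $\tau$ is the additive uncertainty of a robust value estimate, and $c=1$ under stochastic superiority.

**Trimmed Switching Query.** Each cohort is split into *panels* of $s$ clients. In each panel, the $k$ clients with the highest reports form a *jury*. As in the method of Polyak (1967), a switch decides whether the jury reports on the objective or on the constraint.

> **Function 1: Query$(x)$, run on one panel**
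>
> 1. Collect the estimates of $f_i(x)$ and $g_i(x)$, ignoring banned clients. Let $\hat F$ and $\hat G$ be the $k$-th largest of each kind.
> 2. Set $h=\max\{\mu(\hat F-\lambda),\hat G\}-e_\zeta-e_g$.
> 3. If $\hat G\le\mu(\hat F-\lambda)$, ask the $k$ clients with the largest objective reports for $\nabla f_i(x)$. Otherwise, ask the $k$ clients with the largest constraint reports for $\nabla g_i(x)$.
> 4. Project each reply onto the ball of radius $L$, and in the objective case multiply it by $\mu$. Call the results $v_i$.
> 5. Return $h$ and the $k$ *cuts* $a_i(y)=h+\langle v_i,y-x\rangle$. Client $i$ is the *signer* of $a_i$.

If a panel has fewer than $k$ usable reports, the algorithm stops and outputs $w_0$. With high probability this never happens.

**Auditing a Claim.** Honest cuts satisfy $a\le\Phi$ on all of $\Theta$. To audit an affine function $a$, the server runs a subgradient method on $\Phi-ca$, using the average of each jury's cuts. If it reaches a point where $ca(x)>h+\tau$, the claim $a\le\Phi$ is refuted and its signer is banned.

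Optimization is itself an audit. A counterexample to the constant claim $a_0\equiv\epsilon/2$ is exactly the point we seek.

**Auditing the Auditors.** Byzantine jurors can protect a false claim. Their cuts are diluted by honest ones, so they must overshoot by more than the claim they protect. The server therefore audits randomly chosen cuts from all recent audits.

An audit with accuracy $z$ takes about $(DL/z)^2$ steps, so large lies can be checked much more often than small ones. We run audits of geometrically decreasing lengths $T_j$ side by side, in $P$ parallel *lanes* at each level $j$.

> **Function 2: Search$(\lambda,\mu)$**
>
> Create $P$ lanes at each level $j=0,\dots,J$, each with point $x=w_0$ and claim $a=a_0$.
>
> For steps $p=1,\dots,RT_0$:
>
> 1. For each level $j=0,\dots,J$, spend one round. Draw $P$ disjoint panels of size $s$ uniformly from the cohort, one per lane. In each lane:
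>    - Run Query$(x)$ and record its $k$ cuts at level $j$.
>    - If $h+\tau<c\epsilon/2$, **return** $x$.
>    - Otherwise, if $ca(x)>h+\tau$, mark the audit *refuted* and ban the signer of $a$ from the next round on.
>    - Update $x\leftarrow\Pi_\Theta\big(x-\eta_j(\frac1k\sum_i v_i-c\nabla a)\big)$.
> 2. For each level $l$ such that $T_l$ divides $p$, every lane at level $l$ ends its audit and resets $x=w_0$. Lanes at level $0$ keep the claim $a_0$. Each lane at level $l\ge1$ independently draws a new claim:
>    - With probability $1-\omega$, set $j=l$. Otherwise draw $j$ uniformly from $\{0,\dots,J\}$.
>    - Draw uniformly one of the $kPT_l$ cuts recorded at level $j$ during the last $T_l$ steps.
>
> After the last step, **return** *fail*.

A refuted audit continues to its scheduled end. Every completed audit at level $j$ therefore records exactly $kT_j$ cuts, counted with multiplicity. Bans are permanent.

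**Raising the Level.** The outer loop keeps a lower bound $\lambda\le F^*$ and a nearly feasible point whose objective is at most $\lambda+W$.

> **Algorithm 1: Audited Switching Gradient**
>
> 1. Set $w=w_0$. If $\epsilon\ge DL$, output $w$.
> 2. Obtain $\hat F$ at $w_0$ from one panel. Set $\lambda=\hat F-e_\zeta-DL$ and $W=12DL/\theta$.
> 3. While $W>\epsilon$, call Search$(\lambda,\epsilon/W)$.
>    - If it returns $x$, set $w\leftarrow x$ and $W\leftarrow W/2$.
>    - If it fails, set $\lambda\leftarrow\lambda+\theta W/4$ and then $W\leftarrow(1-\theta/4)W$.
> 4. Output $w$.

**Parameters.** The server knows $\beta$ and the constants in the assumptions of Section 4. Fix a margin $\nu\in(0,1)$, an optimization error $\epsilon'\in(0,DL]$ and a failure probability $\delta\in(0,1)$. For a sufficiently large absolute constant $C_0$, set

$$\Lambda=C_0\ln\frac{2nDL}{c\nu\epsilon'\delta},\qquad e_\zeta=2\sigma_\zeta\sqrt{\frac\Lambda{B_\zeta}},\qquad e_g=2D\sigma_g\sqrt{\frac\Lambda{B_g}},$$

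$$\tau=t+2e_\zeta+e_g,\qquad\theta=\frac{c\nu}2,\qquad\epsilon=\epsilon'+\frac{4\tau}\theta,$$

$$s=\min\Big\{n,\Big\lceil\frac{32\Lambda}{\nu^2c^3\rho}\Big\rceil\Big\},\qquad k=\lceil(1-\nu/4)\rho s\rceil,\qquad P=\lfloor m/s\rfloor,$$

$$J=\Big\lceil\log_2\frac{32DL}{\theta\epsilon'}\Big\rceil,\qquad T_j=4^{J-\max\{j,1\}},\qquad\eta_j=\frac D{2L\sqrt{T_j}},$$

$$\omega=\frac\nu8,\qquad q=\frac\omega{J+1},\qquad M=\Big(\frac{16}q\Big)^3,\qquad R=1+\Big\lceil\frac Mq\Big(\frac{4\Lambda J\beta n}P+J+\frac\Lambda\omega\Big)\Big\rceil .$$

## 4 Theoretical Analysis

Table 1 summarizes the results under stochastic superiority and full participation, with $DL$ of order one.

| Method | Error caused by liars | Rounds |
|---|---|---|
| Softmax switching (Luo et al., 2026a) | No guarantee | $\tilde O(\epsilon'^{-2})$ |
| Symmetric aggregation (Proposition 4.8) | $\Omega(\sqrt{\sigma\beta})$ | Any number |
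| **Algorithm 1** | $O(\sigma\beta)$ | $\tilde O(\epsilon'^{-2})$ |
| Lower bounds | $\Omega(\sigma\beta)$ | $\Omega(\epsilon'^{-2})$ |

*Table 1: Error floors and round complexities.*

The first three assumptions are those of Luo et al. (2026a), imposed only on the honest clients.

**Assumption 4.1 (Convexity, Lipschitz continuity and diameter).** The set $\Theta$ has diameter at most $D$. For $i\in\mathcal H$, the functions $f_i,g_i$ are convex and have subgradients $\nabla f_i(w),\nabla g_i(w)$ of norm at most $L$ at every $w\in\Theta$.

**Assumption 4.2 (Sub-Gaussian oracles).** For honest clients, single-sample values and subgradients are unbiased for $f_i,g_i,\nabla f_i,\nabla g_i$. Each value error $z$ satisfies $\mathbb E\exp(z^2/\sigma_\zeta^2)\le2$. Each subgradient error $z$ satisfies $\mathbb E\exp(\|z\|^2/\sigma_g^2)\le2$.

**Assumption 4.3 (Stochastic superiority).** For all $w\in\Theta$ and $z\in(0,\sigma]$, at least a fraction $z/\sigma$ of the honest clients have $F(w)-f_i(w)<z$. The same holds for $G(w)-g_i(w)$.

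Our analysis needs only one quantile of these gaps, and it allows the gaps to grow away from the solution.

**Assumption 4.4 (Relative coverage).** There are $\rho,c\in(0,1]$ and $t\ge0$ such that, at every $w\in\Theta$, each of the following inequalities holds for at least $\rho n$ honest clients:

$$F(w)-f_i(w)\le t+(1-c)\,(F(w)-F^*)_+,\qquad G(w)-g_i(w)\le t+(1-c)\,G(w)_+ .$$

We call these clients *covering*. The two sets of covering clients may differ, and both may depend on $w$.

**Stochastic superiority.** We first state the guarantee in the setting of Luo et al. (2026a).

> **Main theorem 4.5 (Convergence under stochastic superiority).** Suppose Assumptions 4.1–4.3 hold and $0<\beta<1/2$. Let $\nu=1/2-\beta$ and $c=1$, and suppose that $m=n$ or $m\ge64\Lambda/\nu^2$. Run Algorithm 1 with $\rho,t$ as in Appendix C. With probability at least $1-\delta$, its output is an $\epsilon$-solution of $(\dagger)$, where
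>
> $$\epsilon\le\epsilon'+\frac{16e_\zeta+8e_g}{\nu}+\frac{512\,\sigma\Lambda}{\nu^3m}\,\mathbf 1_{m<n}+\frac{32\,\sigma\beta}{\nu}.$$
>
> For $\beta$ bounded away from $1/2$, the number of rounds is
>
> $$K=\tilde O\Big(\big(1+\min\{\beta n,\ 1/r\}\big)\frac{D^2L^2}{\epsilon'^2}\Big).$$

**Remark.** Per round, the server performs $\tilde O(md)$ amortized arithmetic operations and at most $P$ projections onto $\Theta$. Batches of size $\tilde O((\sigma_\zeta^2+D^2\sigma_g^2)/\epsilon'^2)$ make the estimation error $O(\epsilon')$. Each client then draws $\tilde O(\epsilon'^{-4})$ samples in expectation, as in the fault-free full-participation result of Luo et al. (2026a).

**Relative coverage.** Main theorem 4.5 is a special case of the following result.

> **Main theorem 4.6 (Convergence under relative coverage).** Suppose Assumptions 4.1, 4.2 and 4.4 hold, $\beta\le(1-\nu)c^3\rho$, and $m\ge s$. With probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-solution of $(\dagger)$ with
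>
> $$\epsilon=\epsilon'+\frac{8\,(t+2e_\zeta+e_g)}{c\nu}.$$
>
> The number of rounds is
>
> $$K=O\Big(\frac{\Lambda^9}{c^3\nu^9}\Big(1+\frac{\beta n}{c^3\rho m}\Big)\frac{D^2L^2}{\epsilon'^2}\Big).\tag{1}$$

**Remark.** When $t=0$ there is no error floor. For example, take $g_i\equiv0$ and nonnegative losses with $F^*=0$. Suppose the honest average loss is at least $2cF(w)$ at every $w$. Then at least a fraction $c$ of the honest clients have $f_i(w)\ge cF(w)$. Main theorem 4.6, with $\rho=c/2$ and $\nu=1/2$, gives arbitrary accuracy for every $\beta\le c^4/4$. This holds even if $\sigma$ is of order $DL$.

**Lower bounds.** The floor and the coverage threshold cannot be improved.

**Proposition 4.7 (Error floor and threshold).** Let $\beta n$ be a positive integer and $\beta<1/2$. Consider any algorithm, even one with exact oracles and unlimited rounds. In each case below, there is an instance satisfying Assumption 4.1 on which, with probability at least $1/2$, its optimality gap is at least:

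1. $\frac12\min\{\sigma\beta,DL\}$, under Assumption 4.3;
2. $\frac12\min\{t,DL\}$, under Assumption 4.4 with $c=1$ and any $\rho\le1-\beta$;
3. $\frac12DL$, under Assumption 4.4 with $c=1$, $t=0$ and any $\rho\le\beta$.

Thus the threshold for $c=1$ is sharp. Error $O(t+\epsilon')$ is achievable efficiently once $\rho$ exceeds $\beta$ by any constant factor. At $\rho=\beta$, error of order $DL$ is unavoidable.

**Remark (Rounds).** Woodworth et al. (2018, Theorem 1), building on Nemirovski (1994), prove the following. For any randomized first-order algorithm whose queries form $K$ sequential batches, there is a convex $L$-Lipschitz stochastic problem on a ball of diameter $D$, in sufficiently high dimension, on which its expected error is $\Omega(DL/\sqrt K)$. Give this problem to every client. Then $\Omega((DL/\epsilon')^2)$ rounds are necessary in our communication model, even with no liars and no heterogeneity.

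Call a method *symmetric* if it broadcasts one point of $\Theta$ per round, and its next point and its output are deterministic functions of the history with two properties:

- They are unchanged by relabeling the clients.
- They commute with coordinate permutations that preserve $\Theta$.

Examples include projected gradient methods based on the geometric median, the coordinate-wise median, the trimmed mean or clipping, with or without momentum.

**Proposition 4.8 (Symmetric methods stall).** Let $\beta n$ be a positive integer, $\sigma\beta\le1/8$ and $\beta\le\sigma/8$. There are an instance satisfying Assumptions 4.1 and 4.3, with $L=1$ and $D=\sqrt2$, and a starting point from which every symmetric method has optimality gap at least $\sqrt{\sigma\beta}/3$. This holds with exact oracles, full participation and any number of rounds.

> **Error Decomposition**
>
> Under stochastic superiority, with $\beta$ bounded away from $1/2$,
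>
> $$\epsilon\ \lesssim\ \underbrace{DL\sqrt{\frac{1+\min\{\beta n,1/r\}}K}}_{\text{optimization}}+\underbrace{\frac{\sigma_\zeta}{\sqrt{B_\zeta}}+\frac{D\sigma_g}{\sqrt{B_g}}}_{\text{estimation}}+\underbrace{\frac\sigma m\mathbf 1_{m<n}}_{\text{sampling}}+\underbrace{\sigma\beta}_{\text{Byzantine}} .$$
>
> Logarithmic factors are suppressed in the first three terms. The last term has none, and it does not depend on $D$, $L$ or $d$.

## 5 Conclusion

Stochastic superiority was introduced to account for clients who are absent. It also suffices to handle clients who lie, with optimal error and, at constant participation ratios, with the fault-free number of rounds up to logarithms.

The contribution is theoretical, and the constants and logarithmic factors in (1) are large. The method needs authenticated identities and known problem parameters. We do not claim optimality for its sample complexity, for the factor $1/r$ under sparse participation, or for the factor $c^3$ when $c<1$.

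## References

- Alistarh, Allen-Zhu, Li (2018). Byzantine stochastic gradient descent. NeurIPS.
- Allouah, Guerraoui, Gupta, Pinot, Rizk (2023). Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591.
- Bai, Sun, Yang, Xue, Zhang (2026). Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610.
- Gladin, Popova, Babinskii (2026). Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872.
- Gorbunov, Borzunov, Diskin, Ryabinin (2022). Secure distributed training at scale. ICML.
- Hashimoto, Srivastava, Namkoong, Liang (2018). Fairness without demographics in repeated loss minimization. ICML.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. JASA 58.
- Karimireddy, He, Jaggi (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR.
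- Lemaréchal, Nemirovskii, Nesterov (1995). New variants of bundle methods. Math. Programming 69.
- Li, Hu, Beirami, Smith (2021). Ditto: fair and robust federated learning through personalization. ICML.
- Liu, Gupta, Vaidya (2021). Approximate Byzantine fault-tolerance in distributed optimization. arXiv:2101.09337.
- Lund, Fortnow, Karloff, Nisan (1992). Algebraic methods for interactive proof systems. JACM 39.
- Luo, Upadhyay, Moon, Hashemi (2026a). First-order softmax weighted switching gradient method for distributed stochastic minimax optimization with stochastic constraints. arXiv:2603.05774.
- Luo, Upadhyay, Sahin, Moon, Makur, Hashemi (2026b). Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388.
- McMahan, Moore, Ramage, Hampson, Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Mohri, Sivek, Suresh (2019). Agnostic federated learning. ICML.
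- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. J. Complexity 10.
- Nemirovski, Onn, Rothblum (2010). Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35.
- Polyak (1967). A general method of solving extremum problems. Soviet Math. Doklady 8.
- Shi, Peng, Yuan, Wang, Ling (2025). Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.
- Soma, Gatmiry, Gupta, Jegelka (2022). Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.
- Sun, Liu, Wei, Fang, Chen, Yang, Zhang (2026). FUSE: fairness-aware update screening against Byzantine exploitation in $q$-fair federated learning. arXiv:2610.20264.
- Woodworth, Wang, Smith, McMahan, Srebro (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS.
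- Xie, Koyejo, Gupta (2019). Zeno: distributed stochastic gradient descent with suspicion-based fault-tolerance. ICML.
- Yin, Chen, Ramchandran, Bartlett (2018). Byzantine-robust distributed learning: towards optimal statistical rates. ICML.
- Zhai, Dan, Kolter, Ravikumar (2021). DORO: distributional and outlier robust optimization. ICML.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

# Appendices

Appendix A contains the lemmas. Appendices B and C prove Main theorems 4.6 and 4.5, respectively. Appendix D proves the lower bounds, and Appendix E discusses related work.

## A Lemmas Used in Proofs

Throughout Appendices A and B, the hypotheses of Main theorem 4.6 hold. Put $\kappa=(1-\nu/2)c^3$ and $\Delta_j=2DL/\sqrt{T_j}$. Then

$$\theta+\kappa\le c,\qquad c^{3/2}\kappa^{-1/2}\ge(1-\omega)^{-2},\tag{2}$$

where the second inequality follows from $(1-\nu/8)^2\ge1-\nu/4\ge\sqrt{1-\nu/2}$. Also,

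$$\Delta_0=\Delta_1\le\theta\epsilon'/8,\qquad\Delta_{j+1}=2\Delta_j\quad(1\le j<J),\qquad\Delta_J=2DL.\tag{3}$$

We measure a claim by how far it overshoots at $w^*$. For an affine function $a$, define

$$X(a)=\theta\,a(w^*)-\tau-\frac{\theta\epsilon}4,\qquad u_j(a)=\Big(\frac{X(a)}{\Delta_j}-1\Big)_+,\qquad\psi_j(a)=\min\{u_j(a)^{3/2},M\}.$$

These quantities appear only in the analysis. Since $X(a_0)=\theta\epsilon/4-\tau=\theta\epsilon'/4\ge2\Delta_0$, we have

$$u_0(a_0)\ge1.\tag{4}$$

When a lane at level $l\ge1$ draws a cut $a$, we say that the draw *scores* $\psi_l(a)$. For one call of Search, let $Y$ be the total score of its draws, including those made after the last step. Let $Z$ be the sum of the conditional expectations of these scores, each given the history just before the draw.

**Lemma A.1 (Number of rounds).** Algorithm 1 always stops within the number of rounds in (1).

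*Proof.* Each call multiplies $W$ by at most $1-\theta/4$. The number of calls is therefore at most

$$1+\frac4\theta\ln\frac{12DL}{\theta\epsilon'}\le\frac{5J}\theta .$$

Each call uses at most $(J+1)RT_0$ rounds, and $T_0\le(32DL/(\theta\epsilon'))^2$. For $C_0\ge11$ we have $J\le\Lambda$. Moreover, $1/P\le2s/m\le128\Lambda/(\nu^2c^3\rho m)$ and $M/q=O((\Lambda/\nu)^4)$. Hence

$$R=O\Big(\frac{\Lambda^6}{\nu^6}\Big(1+\frac{\beta n}{c^3\rho m}\Big)\Big).$$

Multiplying these bounds gives (1), with an absolute constant that does not depend on $C_0$. ∎

**Lemma A.2 (Good event).** With probability at least $1-\delta$, the following hold throughout the run.

- **(E1)** Every honest value estimate has error at most $e_\zeta$. Every honest subgradient estimate has error at most $e_g/D$ in norm.
- **(E2)** Every panel contains at most $\kappa k$ Byzantine clients. At its query point, it contains at least $k$ covering clients for the objective and at least $k$ for the constraint.
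- **(E3)** Whenever the $P$ lanes of a level draw new claims, no client is the signer of more than $2\Lambda$ of them.
- **(E4)** Every call of Search satisfies $Y\ge(1-\omega)Z-M\Lambda/\omega$.

*Proof.* We bound each failure probability conditionally on the past.

*(E1).* We use the lemma on averages of sub-Gaussian vectors in Appendix B of Luo et al. (2026a). It states that independent centered vectors with $\mathbb E e^{\|z_b\|^2}\le2$ satisfy

$$\mathbb E\exp\Big(\frac1{4B}\Big\|\sum_{b=1}^Bz_b\Big\|^2\Big)\le2 .$$

By Markov's inequality, each estimate violates (E1) with probability at most $2e^{-\Lambda}$.

*(E2).* The query point is determined before the round, and each panel is a uniform $s$-subset of the $n$ clients. The Chernoff and Bernstein bounds remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4).

Each covering count has mean at least $\rho s$. It falls below $(1-\nu/4)\rho s$ with probability at most $\exp(-\nu^2\rho s/32)$.

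The Byzantine count has mean at most $(1-\nu)c^3\rho s$. It exceeds $(1-3\nu/4)c^3\rho s$ with probability at most $\exp(-\nu^2c^3\rho s/32)$.

If $s<n$, both probabilities are at most $e^{-\Lambda}$. If $s=n$, these deviations are impossible. Now (E2) follows because the counts are integers and $1-3\nu/4\le(1-\nu/2)(1-\nu/4)$.

*(E3).* A client signs at most one cut per round. At any source level, it therefore signs at most $T_l$ of the $kPT_l$ candidate cuts. Each lane independently draws one of its cuts with probability at most $1/P$. The number $S$ of such lanes satisfies $\mathbb Ee^S\le(1+(e-1)/P)^P\le e^2$. Hence $\Pr(S>2\Lambda)\le e^{2-2\Lambda}\le e^{-\Lambda}$.

*(E4).* Let $y\in[0,M]$ be a score with conditional mean $z$. Convexity of the exponential gives

$$\mathbb E[e^{-\omega y/M}\mid\text{past}]\le1-(1-e^{-\omega})z/M\le e^{-\omega(1-\omega)z/M}.$$

Thus $\exp\big(\frac\omega M\sum((1-\omega)z-y)\big)$, with the sum taken over the draws so far, is a supermartingale. The number of draws is bounded, so Markov's inequality at the end of the call gives failure probability at most $e^{-\Lambda}$.

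A union bound gives total failure probability at most $13n\bar Ke^{-\Lambda}$, where $\bar K$ is the bound in (1). Put $A=2nDL/(c\nu\epsilon'\delta)\ge2$. Since $\beta\le c^3\rho$, we have $13n\bar K/\delta=O(\Lambda^9A^9)$. Since $e^\Lambda=A^{C_0}$, a sufficiently large absolute constant $C_0$ completes the proof. ∎

From here on we work on this event, and all arguments are deterministic. Call an invocation of Search *regular* if $\lambda\le F^*$, $0<\mu\le1$, and no honest client is banned when it starts. Call it *solvable* if it is regular and $\mu(F^*-\lambda)\le\theta\epsilon/4$.

**Lemma A.3 (Soundness).** In a regular call:

1. Every honest cut satisfies $a\le\Phi$ on $\Theta$, and every query has $h\le\Phi(x)$.
2. No honest client is banned.
3. A returned point satisfies $\Phi(x)<\epsilon/2$.

*Proof.* We argue by induction over rounds, assuming that no honest client has been banned yet. By (E2), every panel then has at least $k$ usable reports.

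Consider an honest juror $i$ in the objective case. Its report is at least $\hat F$, so (E1) gives $h\le\mu(f_i(x)-\lambda)-e_g$. Projection onto the ball of radius $L$ cannot increase the distance to $\nabla f_i(x)$, so $\|v_i-\mu\nabla f_i(x)\|\le e_g/D$. Hence, for all $y\in\Theta$,

$$a_i(y)\le\mu\big(f_i(x)-\lambda+\langle\nabla f_i(x),y-x\rangle\big)\le\Phi(y).$$

The constraint case is identical. Since $\kappa<1$, some juror $i$ is honest, and so $h=a_i(x)\le\Phi(x)$. This proves part 1.

Let $\chi(z)=z-(1-c)z_+$, a strictly increasing function. Because $\lambda\le F^*$, we have $(F(x)-F^*)_+\le(F(x)-\lambda)_+$. Covering clients for the objective and for the constraint therefore satisfy, respectively,

$$\mu(f_i(x)-\lambda)\ge\chi\big(\mu(F(x)-\lambda)\big)-t,\qquad g_i(x)\ge\chi(G(x))-t.$$

The panel contains at least $k$ clients of each kind, and none of them is banned. By (E1),

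$$\max\{\mu(\hat F-\lambda),\hat G\}\ge\chi(\Phi(x))-t-e_\zeta ,$$

which means that $\chi(\Phi(x))\le h+\tau$.

If the call returns $x$, then $\chi(\Phi(x))<c\epsilon/2=\chi(\epsilon/2)$. This proves part 3.

If a claim $a$ is refuted, then $ca(x)>h+\tau\ge c\epsilon/2>0$. Hence $\chi(a(x))=ca(x)>\chi(\Phi(x))$, so $a(x)>\Phi(x)$. By part 1, its signer is Byzantine. This proves part 2 and completes the induction. ∎

In a solvable call, $\Phi(w^*)\le\theta\epsilon/4$. Every cut has slope at most $L$, and $\Phi$ is $L$-Lipschitz. So every cut satisfies $a(w^*)\le h+DL\le\Phi(w^*)+2DL$. Consequently,

$$a(w^*)\le\frac{\theta\epsilon}4\ \text{ and }\ X(a)\le0\quad\text{for honest cuts},\qquad X(a)\le2DL\quad\text{for all cuts}.\tag{5}$$

**Lemma A.4 (Defending a lie requires larger lies).** In a solvable call, consider a completed, unrefuted audit of a claim $a$ at level $j$. Let $\mathcal C$ be the $kT_j$ cuts that it records. Then

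$$\frac1{kT_j}\sum_{a'\in\mathcal C}u_j(a')^{3/2}\ \ge\ (1-\omega)^{-2}\,u_j(a)^{3/2}.$$

*Proof.* Write $\operatorname{avg}$ for the average over $\mathcal C$. Let $x_p$ be the $p$-th point of the audit, and let $\bar a_p$ be the mean of the $k$ cuts obtained there. Put $\phi_p=\bar a_p-ca$.

This affine function has slope at most $2L$. Since the audit is not refuted, $\phi_p(x_p)\ge-\tau$. Nonexpansiveness of the projection gives the usual online gradient inequality (Zinkevich, 2003):

$$\phi_p(x_p)-\phi_p(w^*)\le\frac{\|x_p-w^*\|^2-\|x_{p+1}-w^*\|^2}{2\eta_j}+2\eta_jL^2 .$$

The right side averages to at most $\Delta_j$ over the $T_j$ steps. Therefore

$$c\,a(w^*)\le\tau+\Delta_j+\operatorname{avg}a'(w^*).\tag{6}$$

Let $z=(\tau+\theta\epsilon/4+\Delta_j)/\theta$, so that $u_j(a')=(\theta/\Delta_j)(a'(w^*)-z)_+$ for every affine $a'$. By (5), each cut satisfies

$$a'(w^*)\le\frac{\theta\epsilon}4+z\,\mathbf 1\{a'\text{ has a Byzantine signer}\}+(a'(w^*)-z)_+ .$$

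At most a fraction $\kappa$ of $\mathcal C$ has a Byzantine signer. Substituting into (6) gives

$$c\,a(w^*)\le(\theta+\kappa)z+\operatorname{avg}\,(a'(w^*)-z)_+ .$$

Since $\theta+\kappa\le c$, it follows that $\operatorname{avg}u_j(a')\ge c\,u_j(a)$.

Honest cuts have $u_j=0$. Hölder's inequality therefore gives

$$\operatorname{avg}u_j(a')\le\kappa^{1/3}\big(\operatorname{avg}u_j(a')^{3/2}\big)^{2/3}.$$

Thus $\operatorname{avg}u_j(a')^{3/2}\ge c^{3/2}\kappa^{-1/2}u_j(a)^{3/2}$, and (2) finishes the proof. ∎

A lane at level $l$ chooses source level $j$ with probability $q_{l,j}=q+(1-\omega)\mathbf 1_{l=j}$. For a cut $a'$ recorded at level $j$, define its *yield* by

$$\Psi(a')=\sum_{l=1}^J\frac{q_{l,j}}{kT_l}\,\psi_l(a').$$

Suppose the call runs through all its steps. Every $T_l$ divides $T_0$, so each cut is a candidate at exactly one drawing time of each level $l\ge1$. At that time, each of the $P$ lanes draws it with probability $q_{l,j}/(kPT_l)$. Hence

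$$Z=\sum_{\text{recorded cuts }a'}\Psi(a').\tag{7}$$

**Lemma A.5 (Large lies are drawn often).** In a solvable call, every cut $a'$ recorded at level $j$ satisfies

$$kT_j\,\Psi(a')\ge\begin{cases}(1-\omega)\,u_j(a')^{3/2},&j\ge1,\\[2pt] q\,u_0(a')^{3/2},&j=0.\end{cases}$$

*Proof.* Put $u=u_j(a')$. If $u^{3/2}\le M$, keep only the term $l=\max\{j,1\}$ of $\Psi(a')$. For this term, $T_l=T_j$ and $\psi_l(a')=u^{3/2}$, which gives the claim.

Otherwise $\sqrt u>16/q$. By (3) and (5),

$$2\Delta_1<X(a')=(u+1)\Delta_j\le\Delta_J .$$

Let $l\ge1$ be the largest level with $2\Delta_l<X(a')$. Then $l<J$ and $X(a')\le4\Delta_l$. It follows that $\psi_l(a')\ge1$ and

$$\frac{T_j}{T_l}=\Big(\frac{\Delta_l}{\Delta_j}\Big)^2\ge\frac{u^2}{16}.$$

This term alone gives $kT_j\Psi(a')\ge qu^2/16\ge u^{3/2}$. ∎

**Lemma A.6 (Few audits are refuted).** A regular call has at most $4\Lambda J\beta n$ refuted audits.

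*Proof.* The claim $a_0$ is never marked refuted, because the call returns first. By Lemma A.3, every refuted claim has a Byzantine signer.

Fix such a signer, and let $p$ be the first step in which one of its claims is refuted. It signs no cut after step $p$. Fix a level $l\ge1$ and divide the steps into consecutive blocks of length $T_l$. Claims audited in one block were recorded in the preceding block.

The refuted audits of this signer at level $l$ therefore lie in the block containing $p$ or in the next block. By (E3), there are at most $4\Lambda$ of them. Sum over the $J$ levels and the at most $\beta n$ signers. ∎

## B Proof for Result under Relative Coverage

*Proof of Main theorem 4.6.* Lemma A.1 gives the number of rounds. If $\epsilon\ge DL$, then $w_0$ is an $\epsilon$-solution by Lipschitz continuity. Assume $\epsilon<DL$, and work on the event of Lemma A.2.

**Step 1: Every solvable call returns a point.** Suppose that a solvable call fails. It then runs through all its steps, so (7) holds. Each recorded cut belongs to exactly one audit. We group the sum in (7) by audit and apply Lemmas A.4 and A.5.

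- There are $PR$ audits at level $0$, all unrefuted. By (4), each contributes at least $q(1-\omega)^{-2}$ to $Z$.
- An unrefuted audit of a drawn cut $a$ at level $l\ge1$ contributes at least $(1-\omega)^{-1}\psi_l(a)$.
- All other audits contribute nonnegative amounts.

Every draw starts an unrefuted audit, with two kinds of exception. At most $4\Lambda J\beta n$ draws start refuted audits, by Lemma A.6. Another $PJ$ draws are made after the last step. Each exception scores at most $M$. Therefore

$$(1-\omega)Z\ \ge\ qPR+Y-M(4\Lambda J\beta n+PJ).$$

On the other hand, (E4) gives $(1-\omega)Z\le Y+M\Lambda/\omega$. Combining the two inequalities and using $P\ge1$,

$$R\le\frac Mq\Big(\frac{4\Lambda J\beta n}P+J+\frac\Lambda\omega\Big).$$

This contradicts the definition of $R$.

**Step 2: The first call is solvable.** The initial panel has fewer than $k$ Byzantine members, so

$$\hat F\le F(w_0)+e_\zeta\le F^*+DL+e_\zeta .$$

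It also has at least $k$ covering clients. Each of them satisfies $f_i(w_0)\ge\min\{F(w_0),F^*\}-t$, so

$$\hat F\ge F^*-DL-t-e_\zeta .$$

Since $\tau\le\epsilon<DL$, the initial level satisfies

$$0\le F^*-\lambda\le2DL+\tau\le3DL=\theta W/4 .$$

With $\mu=\epsilon/W$, this says that the first call is solvable. By Step 1, it returns a point.

**Step 3: The outer loop.** We claim that after every call no honest client is banned, and

$$\lambda\le F^*,\qquad F(w)\le\lambda+W,\qquad G(w)\le\epsilon/2.\tag{8}$$

Inductively each call is regular, because $\mu=\epsilon/W<1$ inside the loop. By Lemma A.3, it bans no honest client.

If the call returns $x$, then $\Phi(x)<\epsilon/2$. Hence $F(x)<\lambda+W/2$ and $G(x)<\epsilon/2$, so (8) holds after $W$ is halved. This case includes the first call.

If the call fails, Step 1 shows that it was not solvable. Thus $F^*-\lambda>\theta W/4$. The update keeps $\lambda\le F^*$ and leaves $\lambda+W$ unchanged, so (8) is preserved.

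At termination $W\le\epsilon$. Then (8) gives $F(w)-F^*\le\epsilon$ and $G(w)\le\epsilon$. ∎

## C Proof for Result under Stochastic Superiority

*Proof of Main theorem 4.5.* Take $c=1$, $\nu=1/2-\beta$ and

$$\rho=\min\Big\{\frac12,\ \max\Big\{2\beta,\ \frac{32\Lambda}{\nu^2m}\mathbf 1_{m<n}\Big\}\Big\},\qquad t=2\sigma\rho .$$

We check the hypotheses of Main theorem 4.6.

- *Coverage.* We have $t\le\sigma$ and $|\mathcal H|\ge n/2$. By Assumption 4.3, at least $|\mathcal H|\,t/\sigma\ge\rho n$ honest clients have gap below $t$, both for the objective and for the constraint.
- *Margin.* If $\rho\ge2\beta$, then $(1-\nu)\rho\ge\beta$ because $\nu\le1/2$. Otherwise $\rho=1/2$, and $(1-\nu)\rho=1/4+\beta/2\ge\beta$.
- *Panel size.* If $m=n$, then $s\le m$ by definition. If $m<n$, the hypothesis $m\ge64\Lambda/\nu^2$ gives $\rho\ge32\Lambda/(\nu^2m)$, so again $s\le m$.

Main theorem 4.6 now gives $\epsilon=\epsilon'+8(2\sigma\rho+2e_\zeta+e_g)/\nu$. Substituting the value of $\rho$ yields the stated error.

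It remains to bound the factor $\beta n/(\rho m)$ in (1). If $m=n$, it is at most $1$. If $m<n$, then $\rho m\ge1$ and $\beta\le\rho$, so it is at most $\min\{\beta n,1/r\}$. ∎

## D Proofs for the Lower Bounds

In both constructions $g_i\equiv0$, the oracles are exact, and the Byzantine clients answer according to fixed convex functions.

*Proof of Proposition 4.7.* Let $\Theta=[0,D]$ and $0\le V\le DL$. Choose two disjoint groups of $\beta n$ clients. The first group has loss $Vw/D$, the second has loss $V(1-w/D)$, and all other clients have loss $0$.

Consider two instances, which differ in which of the two groups is Byzantine. The algorithm's output $\hat w$ has the same distribution in both. Its optimality gap is $V\hat w/D$ in one instance and $V(1-\hat w/D)$ in the other. These sum to $V$, so in one of the instances the gap is at least $V/2$ with probability at least $1/2$.

In either instance and at every point, $\beta n$ honest clients have gap $0$, and all honest gaps are at most $V$. This gives the three cases:

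1. Assumption 4.3 holds for $V=\min\{\sigma\beta,DL\}$.
2. Assumption 4.4 holds with $c=1$ and any $\rho\le1-\beta$ for $V=\min\{t,DL\}$.
3. Assumption 4.4 holds with $c=1$, $t=0$ and any $\rho\le\beta$ for $V=DL$. ∎

*Proof of Proposition 4.8.* Let $d=1+\lceil\sqrt{2/(\sigma\beta)}\rceil$, and let $\Theta$ be the probability simplex in $\mathbb R^d$. The hypotheses imply $\beta\le1/8$, and hence

$$d\beta\le2\beta+\sqrt{2\beta/\sigma}\le\frac34,\qquad\frac1d\ge\frac{\sqrt{\sigma\beta}}3 .$$

Form $d$ disjoint groups of $\beta n$ clients. Put $F(w)=\max_{j<d}w_j$, and assign losses as follows.

- Group $j<d$ is honest and has loss $\max\{w_j,\ F(w)-\sigma\beta\}$.
- Group $d$ is Byzantine and reports the loss $w_d$.
- The remaining clients are honest and have loss $(F(w)-2/d)_+$.

These functions are convex and $1$-Lipschitz. The honest maximum is $F$, and its minimum value is $0$.

We check Assumption 4.3 at a threshold $z\in(0,\sigma]$.

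- If $z\le\sigma\beta$, some honest group has gap $0$. It forms at least a fraction $\beta\ge z/\sigma$ of the honest clients.
- If $\sigma\beta<z\le2/d$, all $d-1$ honest groups have gap below $z$. They form at least a fraction $(d-1)\beta\ge2/(d\sigma)\ge z/\sigma$.
- If $z$ exceeds both $\sigma\beta$ and $2/d$, every honest gap is below $z$.

Start at the center of the simplex. There, each group $j\le d$ reports the value $1/d$ and the $j$-th unit vector. All other clients report the value $0$ and the zero vector.

Any permutation of the coordinates, combined with the matching relabeling of the groups, leaves this history unchanged. The next point of a symmetric method is therefore invariant under all permutations, so it is again the center. By induction, the same holds for every later point and for the output. The optimality gap at the center is $1/d$. ∎

## E Related Work

**Federated Minimax Optimization.** The problem, the oracle model and Assumption 4.3 come from Luo et al. (2026a), the closest earlier work. For honest clients, Soma et al. (2022) obtain near-optimal sample complexity with dual weights. Luo et al. (2026b) improve the sample complexity of switching methods through variance reduction. Bai et al. (2026) reduce communication in agnostic federated learning, and Gladin et al. (2026) analyze subgradient methods based on sampled maxima. These results concern honest oracles.

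**Fairness with Corrupted Participants.** Zhai et al. (2021) address the question of Hashimoto et al. (2018) statistically. They bound the error of the global minimizer of a trimmed risk and optimize that risk heuristically. Our order-statistic value estimate is in the same spirit. Li et al. (2021) approach fairness and robustness through personalization, and Sun et al. (2026) screen updates in $q$-fair federated learning. We know of no earlier efficient algorithm that attains the optimal Byzantine error for the worst-client problem.

**Byzantine-Robust Optimization.** Most of this literature minimizes the honest average by robustly aggregating gradients (Yin et al., 2018). Its tight error floors are expressed through gradient dissimilarity (Karimireddy et al., 2022; Allouah et al., 2023; Shi et al., 2025). The growth term in Assumption 4.4 is a loss-value analogue of the $(G,B)$-dissimilarity used by Allouah et al. (2023). Liu et al. (2021) characterize resilience through redundancy among cost functions, and coverage plays a similar role here.

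**Checks and Bans.** Removing suspicious workers is an established idea. Alistarh et al. (2018) do so for identically distributed data. Gorbunov et al. (2022) ban workers after randomly recomputing their gradients, which requires shared data. Xie et al. (2019) score updates using loss values on trusted server data. In our setting, nobody can recompute a client's reply and no party holds trusted data.

**Sources of the Techniques.** Inequality (6) is an accuracy certificate in the sense of Nemirovski et al. (2010). Raising a lower bound on the optimal value follows the level methods of Lemaréchal et al. (1995). Passing a challenge to a random piece of the supporting evidence is familiar from interactive proofs (Lund et al., 1992). The new ingredients are the growth of lies under convex audits (Lemma A.4) and the multiscale schedule and accounting that turn this growth into the fault-free round complexity.
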